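# The Optimal Parameterized Approximation Ratio for Sum of Radii Clustering under Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum of Radii (SoR) clustering asks for $k$ clusters whose radii have the smallest total. Its constrained variants have been approximated in fixed-parameter tractable (fpt) time one family at a time, whereas $k$-center and $k$-median have general theorems. We prove a general theorem for SoR. The points belong to $m$ groups, and each cluster must satisfy its own system of linear inequalities on its group counts, with integer coefficients of magnitude at most $\Delta$. In addition, the centers have hard non-uniform capacities and must be independent in a matroid, and a given number of outliers may be discarded. We give a deterministic $(2m+16)$-approximation that violates no constraint and runs in time $f(k,m,\Delta)n^{O(1)}$. Under the Exponential Time Hypothesis, no algorithm with such a running time has ratio $(2-\varepsilon)m$, so the optimal ratio is $(2+o(1))m$. The factor $m$ is the price of exactness: if counts may be off by a factor $1\pm\delta$, we obtain ratio $3+\varepsilon$ for every constraint on group counts, linear or not.

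## Introduction

Clustering problems rarely come without side conditions. A cluster may have to be large enough to protect privacy, small enough for its facility, and representative of several demographic groups, while the centers obey quotas of their own. These conditions often occur together.

This paper studies such conditions for Sum of Radii (SoR). The unconstrained problem is now well understood. Charikar and Panigrahy (2004) gave the first constant approximation. Chen et al. (2024) gave an fpt $(2+\varepsilon)$-approximation. Grandoni, Gupta, and Yadav (2026a; 2026b) then obtained an fpt approximation scheme and a PTAS.

For other objectives, fpt time also gives a uniform treatment of constraints. Goyal and Jaiswal (2023), for $k$-center, and Goyal, Jaiswal, and Kumar (2020), for $k$-median and $k$-means, handle any constraint on the partition for which points can be assigned efficiently to given centers. Their ratios are constants that do not depend on the constraint.

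Chen et al. (2024) sought a general fpt framework for SoR. They guess the radii, cover the points greedily, and then exchange centers, which gives ratio $3+\varepsilon$ under fairness or matroid constraints on the centers. Covering is not enough once the contents of the clusters are constrained. A cluster of tiny radius can hide inside a large one, and the choice of its points can decide whether the large one is feasible. We determine how well such hidden clusters can be handled under linear constraints.

### Related Work

Three families of constraints have been treated, by different methods.

The first restricts the centers. Inamdar and Varadarajan (2020) gave an fpt $(9+\varepsilon)$-approximation under a matroid, which Chen et al. (2024) improved to $3+\varepsilon$. Gadekar (2026a) obtained $3+\varepsilon$ for center quotas with outliers.

The second consists of *mergeable* constraints, where the union of two feasible clusters is feasible. Examples are lower bounds and fair representation (Chierichetti et al. 2017). Carta et al. (2024) obtained ratio $6+\varepsilon$ and Bandyapadhyay and Chen (2025) obtained $4+\varepsilon$. See Gadekar (2026b) for further progress.

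The third consists of capacities. After work of Inamdar and Varadarajan (2020), Bandyapadhyay, Lochet, and Saurabh (2023), Jaiswal, Kumar, and Yadav (2024), and Filtser and Gadekar (2026), Feng et al. (2026) showed that the optimal fpt ratio for non-uniform capacities is 3. Dai and Li (2026) obtained $5+\varepsilon$ with outliers.

These methods conflict. Merging clusters breaks capacities, and exchanging equally many points breaks representation. To our knowledge, no fpt constant approximation was known for non-uniform capacities together with fair representation, even for two groups.

### Problems and Our Contributions

Let $X$ be a set of points and $F$ a set of facilities, possibly equal, in a metric $d$. Let $n=|X\cup F|$, and let $B(c,r)$ be the closed ball of radius $r$ around $c$. The points are partitioned into groups $X_1,\dots,X_m$. For $Y\subseteq X$, let $\chi(Y)=(|Y\cap X_1|,\dots,|Y\cap X_m|)$. For a count vector $x$, let $|x|$ be the sum of its entries.

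A *clustering* is a partition $C_0,C_1,\dots,C_k$ of $X$, with distinct centers $c_i\in F$ for the nonempty clusters $C_i$, $i\ge1$. The set $C_0$ holds the outliers. The cost is $\sum_{i\ge1}\max_{p\in C_i}d(c_i,p)$, where empty clusters contribute zero.

**Definition 1.** *(Linear Sum of Radii) An instance of LinSoR also specifies a matroid $\mathcal M$ on $F$ by an independence oracle, capacities $u:F\to\mathbb N$, an integer $z$, and integer systems $A_ix\le b_i$ for $i\in[k]$. The entries of each $A_i$ have magnitude at most $\Delta$, where $\Delta\ge1$, and the $b_i$ are arbitrary. The goal is a cheapest clustering whose centers are independent in $\mathcal M$ and which satisfies*

$$|C_0|\le z,\qquad |C_i|\le u(c_i),\qquad A_i\,\chi(C_i)\le b_i\quad(i\in[k]).$$

The systems can express two-sided bounds on cluster sizes and group counts, proportions with denominators at most $\Delta$, and bounds on differences between groups. Boolean formulas in $t$ inequalities per cluster reduce to $2^{kt}$ instances, by guessing which inequalities hold.

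**Definition 2.** *(Relaxed Sum of Radii) A clustering $C$ is $\delta$-close to a clustering $O$ if $(1-\delta)\chi(O_i)\le\chi(C_i)\le(1+\delta)\chi(O_i)$ for $0\le i\le k$. In RelSoR, the count vectors are subject to an arbitrary joint constraint. The output must have independent centers and be $\delta$-close to a feasible clustering. Its cost is compared with that of the best feasible clustering.*

| Constraints | Previous fpt results | Our results |
|---|---|---|
| Linear systems, capacities, matroid and outliers together | Special cases only | $2m+16$ |
| The same, lower bound | 3 (Feng et al. 2026; Dai and Li 2026) | $(2-\varepsilon)m$ |
| Any count constraint and a matroid, with error $1\pm\delta$ | Special cases only | $3+\varepsilon$ |

Table 1: Previous and new results.

**Our Results.** Theorem 1 gives a $(2m+16)$-approximation for LinSoR, and Theorem 2 shows that the leading term is optimal. For the $\ell_p$ norm of the radii with $p$ finite, the same proofs give the optimal ratio $(2+o(1))m^{1/p}$. Theorem 3 shows that linear growth is already forced by one simple constraint shared by all clusters. So SoR, unlike $k$-center and $k$-median, has no framework whose ratio is independent of the constraint. Theorem 4 gives ratio $3+\varepsilon$ for RelSoR. We do not improve the ratios of the specialized algorithms above, and we have not optimized the dependence on the parameters.

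The search in Algorithm 1 follows the dense-ball and exchange method of Filtser and Gadekar (2026), with the rejection test of Dai and Li (2026). That method replaces a hidden cluster by a substitute of the same size. With several groups, we cannot afford to guess a cluster's exact count vector. We therefore guess its *slack* in every inequality approximately, and prove that $m$ substitutes can absorb the combined error of a whole collection exactly.

## Linear Sum of Radii

Fix an optimal solution $O_0,\dots,O_k$ with centers $o_i$ and radii $r_i^*$. To *guess* a value means to branch over all its possibilities. We analyze the branch on which every guess is correct. We guess and drop the empty clusters, so $O_i\neq\emptyset$ for $i\ge1$.

As in Chen et al. (2024), we guess the largest optimal radius $r_{\max}$ and the values $r_i$ obtained by rounding each $r_i^*$ up to a multiple of $\varepsilon r_{\max}/k$. Then $\|r\|\le(1+\varepsilon)\|r^*\|$ for every monotone symmetric norm. We renumber the clusters so that $r_1\le\dots\le r_k$, and put $r_0=0$.

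Centers will be chosen in the order $c_1,\dots,c_k$. A facility $f$ is *safe* for $i$ if $c_1,\dots,c_{i-1},f,o_{i+1},\dots,o_k$ are distinct and independent. If all earlier choices were safe, then $o_i$ is safe. The next lemma is the simplest case of representative sets in matroids (Marx 2009).

**Lemma 1.** *Suppose $o_i$ is safe and lies in a known set $S\subseteq F$ whose elements have known scores. In polynomial time we can list at most $k$ elements of $S$, one of which is safe and has score at least that of $o_i$.*

*Proof.* Scan $S$ by decreasing score and greedily build an independent set, stopping at $k$ elements. Let $T$ consist of the chosen elements with score at least that of $o_i$. Either $|T|=k$ or $T$ spans $o_i$. The other $k-1$ current centers span neither $o_i$ nor an independent set of size $k$. So some element of $T$ lies outside their span, and this element is safe. □

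We next describe what is guessed about the count vectors. Let $\mathcal A=\{-\Delta,\dots,\Delta\}^m$. By adding valid inequalities and keeping the strongest one for each row, we may assume that system $i$ reads

$$a\cdot x\le b_{i,a}\qquad(a\in\mathcal A),$$

where $b_{i,a}\le\Delta n$ for all $a$, and $b_{i,a}\le0$ when $-a$ is a standard unit vector. The *slack* $s_{i,a}(x)=b_{i,a}-a\cdot x$ of a feasible count vector is an integer in $[0,2\Delta n]$.

For each $\sigma\in\{-1,1\}^{\mathcal A}$, consider the rational cone

$$\{v\in\mathbb R^m:\ \sigma_a\,(a\cdot v)\ge0\text{ for all }a\in\mathcal A\}.$$

These cones cover $\mathbb R^m$. Compute a finite set of integer generators for each cone, and let $E$ be the union of these sets. Let $N$ be the product of the absolute values of the nonzero minors of the matrix with columns $E$. Put $K=k|E|$ and $\zeta=1/(2K)$. All of these depend only on $k,m,\Delta$.

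The *$i$-profile* of a vector $x$ satisfying system $i$ records $x\bmod N$. For every $a\in\mathcal A$, it also records either that $s_{i,a}(x)=0$ or the value $\lfloor\log_{1+\zeta}s_{i,a}(x)\rfloor$. Vectors $x,y$ with the same $i$-profile satisfy

$$|a\cdot(x-y)|\le\zeta\, s_{i,a}(y)\qquad(a\in\mathcal A).\tag{1}$$

The following lemma is the core of the algorithm.

**Lemma 2.** *Let $G\subseteq[k]$. For each $i\in G$, let $x_i,y_i,y_i'$ be count vectors that satisfy system $i$ and have the same $i$-profile, with $|y_i|\ge|x_i|$. Then there are integer vectors $w_i$, $i\in G$, such that:*

1. *$w_i$ satisfies system $i$, $\ |w_i|\le|y_i|$, and $0\le w_i\le y_i+y_i'$;*
2. *$\sum_{i\in G}w_i=\sum_{i\in G}x_i$;*
3. *$w_i\ne y_i$ for at most $m$ indices $i$.*

*Proof.* Write $x_i-y_i=\sum_e\lambda_{i,e}\,e$ with $\lambda_{i,e}\ge0$, where $e$ ranges over the generators of one cone containing $x_i-y_i$. This sign-compatible decomposition is the one used by Cook et al. (1986). Let $D=\sum_{i\in G}(x_i-y_i)$, which lies in $N\mathbb Z^m$. Consider the linear program

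$$\min\sum_{i,e}\tau_{i,e}\qquad\text{s.t.}\qquad\sum_{i,e}\tau_{i,e}\lambda_{i,e}\,e=D,\quad\tau\ge0.$$

The all-ones vector is feasible and has value at most $K$. So an optimal basic solution $\tau$ has all entries in $[0,K]$. The vectors $\lambda_{i,e}e$ in its support are linearly independent, so there are at most $m$ of them. Define

$$w_i=y_i+\sum_e\tau_{i,e}\lambda_{i,e}\,e.$$

Properties 2 and 3 follow at once. The numbers $\tau_{i,e}\lambda_{i,e}$ express $D$ in terms of linearly independent columns of $E$. Every nonzero minor of $E$ divides every entry of $D$, so these numbers are integers by Cramer's rule. Hence $w_i$ is integral.

Fix $i$ and $a\in\mathcal A$. The numbers $a\cdot e$, over the generators used for $i$, are all nonnegative or all nonpositive. Therefore $a\cdot(w_i-y_i)$ lies between $0$ and $K\,a\cdot(x_i-y_i)$. For the all-ones row, this gives $|w_i|\le|y_i|$. For every row, together with (1), it gives

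$$|a\cdot(w_i-y_i)|\le s_{i,a}(y_i)/2.\tag{2}$$

So $w_i$ satisfies system $i$. Finally, let $-a$ be the $g$-th unit vector. Then $s_{i,a}(y_i)\le y_{i,g}$. Inequality (2) gives $y_{i,g}/2\le w_{i,g}\le3y_{i,g}/2$, and (1) gives $y'_{i,g}\ge y_{i,g}/2$. Thus $0\le w_i\le y_i+y'_i$. □

We guess the $i$-profile of every $\chi(O_i)$. A *candidate* for $i$ at a facility $f$ is a set $Y\subseteq X\cap B(f,r_i)$ such that $|Y|\le u(f)$ and $\chi(Y)$ satisfies system $i$ and has this profile. In particular, $O_i$ is a candidate at $o_i$. A largest candidate at $f$ inside a given set of points is found by an integer program in $2m$ variables, which takes fpt time (Lenstra 1983).

The *host* of a candidate $Y$ is the least $h\ge1$ such that $Y$ meets $O_h$. If $Y\subseteq O_0$, its host is $0$. For each $i$, Algorithm 1 either *marks* $i$ with a region $F_i$ containing $o_i$, or finds two disjoint candidates with the same host. One candidate replaces $O_i$. The other supplies extra points if Lemma 2 needs them.

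**Algorithm 1: Search for substitutes**

**Require:** A LinSoR instance, the radii $r_i$, and the profiles.
**Ensure:** Centers $c_i$ and radius bounds $R_i$.

```
 1  Q ← X; no index is marked
 2  for i = 1 to k do
 3    S ← F
 4    while i is unmarked and c_i is undefined do
 5      for f ∈ S, let Y(f) ⊆ Q be a largest candidate at f, if any
 6      guess a safe f ∈ S with |Y(f)| ≥ |O_i|; Y ← Y(f)
 7      guess T = {j ≥ 1 : Y meets O_j}; let h be the host of Y
 8      if h ≥ 1 and (guess) d(f,o_i) > 2r_i + 2r_h then
 9        reject Y: S ← S \ B(f, 2r_i + 2r_h)
10      else if 1 ≤ h ≤ i then
11        mark i, with F_i ← F ∩ B(f, 4r_i)
12      else
13        accept Y: Q ← Q \ Y
14        mark each unmarked j ∈ T, with F_j ← F ∩ B(f, 2r_j)
15        if some Y' accepted earlier for i has host h then
16          c_i ← f; Y_i ← Y; Y'_i ← Y'; h(i) ← h
17    if i is marked then
18      guess a safe c_i ∈ F_i with u(c_i) ≥ u(o_i); R_i ← 15r_i
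19    else guess R_i ∈ {r_i, 3r_i + 2r_{h(i)}}
```

Lines 6 and 18 use Lemma 1, with scores $|Y(f)|$ and $u(f)$ respectively. Call an index a *donor* if it is marked in line 14, and *replaced* if it is never marked.

**Lemma 3.** *On the correct branch, all required guesses exist and every while loop ends within $2k+1$ rounds. The accepted candidates are pairwise disjoint and contain only outliers and points of donors.*

*Proof.* A candidate accepted for $i$ meets only $O_0$ and clusters $O_j$ with $j>i$. By line 14, all these $j$ are donors. Accepted candidates are removed from $Q$, so they are disjoint.

It follows that $O_i\subseteq Q$ throughout the loop for $i$. Line 9 never removes $o_i$ from $S$. Hence $|Y(o_i)|\ge|O_i|$, and Lemma 1 supplies the guess in line 6.

In line 11 we have $d(f,o_i)\le2r_i+2r_h\le4r_i$. In line 14 we have $d(f,o_j)\le r_i+r_j\le2r_j$. So every marked index $j$ has $o_j\in F_j$, and Lemma 1 supplies the guess in line 18.

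Suppose that a candidate at $f$ with host $h$ is rejected. Every facility within $r_i$ of $O_h$ lies in $B(f,2r_i+2r_h)$, so $h$ is never a host again in this loop. Thus there are at most $k$ rejections. The hosts of accepted candidates take at most $k$ values, so one repeats within $k+1$ acceptances. □

**Lemma 4.** *For a suitable choice in line 19, there is a feasible clustering with centers $c_i$ and $C_i\subseteq B(c_i,R_i)$. In this choice, replaced indices with host $0$ have $R_i=r_i$. For each $h\ge1$, at most $m$ replaced indices with host $h$ have $R_i\ne r_i$.*

*Proof.* The centers are distinct and independent because every choice was safe. Let $G_h$ be the set of replaced indices $i$ with $h(i)=h$. We modify the optimal solution.

For $i\in G_0$, put $C_i=Y_i$ and $R_i=r_i$, and make the points of $O_i$ outliers. Since $Y_i\subseteq O_0$ and $|Y_i|\ge|O_i|$, the number of outliers does not grow. The cluster $C_i$ is feasible because it is a candidate at $c_i$.

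For $h\ge1$, apply Lemma 2 to $G_h$ with $x_i=\chi(O_i)$, $y_i=\chi(Y_i)$ and $y_i'=\chi(Y_i')$. If $w_i=y_i$, put $C_i=Y_i$ and $R_i=r_i$. Otherwise choose $C_i\subseteq Y_i\cup Y_i'$ with $\chi(C_i)=w_i$, and put $R_i=3r_i+2r_h$. In both cases $C_i$ satisfies system $i$, and $|C_i|\le|Y_i|\le u(c_i)$. Both $Y_i$ and $Y_i'$ meet $O_h$ and have diameter at most $2r_i$. Hence

$$d(c_i,o_h)\le r_i+r_h,\qquad d(o_h,p)\le r_h+2r_i\quad(p\in Y_i\cup Y_i'),\tag{3}$$

so $C_i\subseteq B(c_i,R_i)$.

By property 2 of Lemma 2, there is a group-preserving bijection

$$\psi_h:\bigcup_{i\in G_h}C_i\to\bigcup_{i\in G_h}O_i.$$

By Lemma 3, each point $p$ in its domain was taken from a donor or from the outliers. Give $\psi_h(p)$ to the former owner of $p$. The domains and ranges of these maps are all disjoint, so the result is a partition of $X$. This step does not change the number of outliers. Every marked cluster keeps its count vector, so it satisfies its system, and it satisfies its capacity by line 18.

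It remains to bound the radii of the marked clusters. An index $j$ marked in line 11 keeps $O_j$, and $d(c_j,o_j)\le8r_j$. Its radius is at most $9r_j$.

A donor $j$ has $d(c_j,o_j)\le4r_j$, so $O_j\subseteq B(c_j,5r_j)$. Suppose it loses $p\in C_i$ and receives $p'\in O_{i'}$, where $i,i'\in G_h$. The candidate containing $p$ meets $O_j$ and has host $h$, so $i,i'<h\le j$. By (3), $d(p,o_h)\le3r_h$. Since $Y_{i'}$ was not rejected,

$$d(o_h,p')\le d(o_h,c_{i'})+d(c_{i'},o_{i'})+r_{i'}\le2r_h+4r_h+r_h.$$

Therefore $d(c_j,p')\le5r_j+3r_h+7r_h\le15r_j$. □

**Theorem 1.** *LinSoR has a deterministic $(2m+16)$-approximation running in time $f(k,m,\Delta)n^{O(1)}$. The same holds for every monotone symmetric norm of the radii. For the $\ell_p$ norm, the ratio is $2m^{1/p}+16$.*

*Proof.* Discard every branch that fails, exceeds the round bound, or has repeated or dependent centers. On each remaining branch, search for a feasible clustering with $C_i\subseteq B(c_i,R_i)$. Points of the same group that lie in the same balls are interchangeable. The search is therefore an integer program in at most $(k+1)m2^k$ variables, which takes fpt time (Lenstra 1983). Return the cheapest clustering found.

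On the branch of Lemma 4 we have $R\le15r+2\rho$, where $\rho_i=r_{h(i)}$ if $i$ is replaced and $R_i\ne r_i$, and $\rho_i=0$ otherwise. Each host contributes at most $m$ entries to $\rho$. So $\rho$ is a sum of $m$ vectors, each dominated by a permutation of $r$. This gives $\|\rho\|\le m\|r\|$. We also have $\|\rho\|_p\le m^{1/p}\|r\|_p$. Taking $\varepsilon=1/(2m+15)$ yields the stated ratios.

There are at most $n^2$ choices for $r_{\max}$. There are at most $f_1(k,m,\Delta)(\log 2n)^{k|\mathcal A|}\le f_2(k,m,\Delta)\,n$ choices for the profiles. The number of choices for all other guesses depends only on $k$ and $m$. □

## Hardness of Linear Sum of Radii

Algorithm 1 enlarges up to $m$ substitutes per host, and pays about the host's diameter for each. We now show that both quantities are essentially necessary.

We use the following theorem of Guruswami et al. (2024), with the degree reduced by the standard expander replacement (Dinur 2007). A binary CSP has variables, an alphabet, and constraints that list the allowed labels of a pair of variables.

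**Fact 1.** *Assume the Exponential Time Hypothesis (ETH). There are constants $\gamma>0$ and $D_0$ with the following property. Given a binary CSP $\Pi$ with $\ell$ constraints, in which each variable occurs at least once and at most $D_0$ times, no $f(\ell)|\Pi|^{O(1)}$-time algorithm distinguishes the case that $\Pi$ is satisfiable (YES) from the case that every assignment violates more than $\gamma\ell$ constraints (NO).*

We first build a linear system that stays unsolvable after freeing almost as many unknowns as it has equations.

**Lemma 5.** *Fix an integer $L\ge3$. In time $f(\ell)|\Pi|^{O(1)}$ we can compute nonzero vectors $e_1,\dots,e_\kappa\in\mathbb Z^{L\ell}$ and sets $S_1,\dots,S_\kappa$ of positive integers at most $f(\ell)|\Pi|^{O(1)}$. Here $\kappa$ and the entries of the $e_j$ are bounded by $f(\ell)$, and:*

1. *in the YES case, $\sum_jt_je_j=0$ for some $t_j\in S_j$;*
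2. *in the NO case, every real solution of $\sum_jt_je_j=0$ has $t_j\notin S_j$ for more than $\alpha=(L-1)\ell$ indices $j$.*

*Proof.* We begin with the usual Sidon-set encoding. Number the pairs (variable, label) by $1,\dots,P$, and put $\varphi(y)=y+(2P+1)y^2$. The sum $\varphi(y)+\varphi(y')$ determines $y+y'$ and $y^2+y'^2$, and hence $\{y,y'\}$.

For each variable $v$, introduce an unknown $t_v$ with value set $V_v=\{\varphi(v,a):a\text{ a label}\}$. For each constraint $c$ on $(v,v')$, introduce an unknown $t_c$ with

$$V_c=\{\varphi(v,a)+\varphi(v',a'):(a,a')\text{ is allowed by }c\},$$

and the equation $t_v+t_{v'}-t_c=0$. Write the $\ell$ equations as $Zt=0$. The columns $Z_i$ are nonzero, and all values are at most $W=2\varphi(P)$.

A satisfying assignment gives a solution with all $t_i\in V_i$. Conversely, consider a real solution with $t_i\notin V_i$ for at most $\gamma\ell/D_0$ unknowns. These unknowns occur in at most $\gamma\ell$ equations, and each other equation certifies a satisfied constraint. So no such solution exists in the NO case.

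Take $q=\lceil D_0L/\gamma\rceil$ copies of this system. Note that $q$ is a constant. For $s\in[q]$, choose an integer $L\ell\times\ell$ matrix $M_s$, and put $e_{s,i}=M_sZ_i$. We require the following property.

(∗) *If $M_sv$ lies in the span of at most $\alpha$ vectors $e_{s',i}$ with $s'\ne s$, then $v=0$.*

When the entries of the matrices are indeterminates, appending $M_s$ to such a set of vectors raises its rank by $\ell$. This is because those vectors do not involve $M_s$, and $\alpha+\ell=L\ell$. By exhaustive search, find integer entries at which none of the finitely many nonzero minors involved vanishes. All these ranks are preserved, so (∗) holds. The search depends only on $Z$ and $L$. Property (∗) also shows that every $e_{s,i}$ is nonzero.

Let $j$ range over the $\kappa$ pairs $(s,i)$. For each set $J$ of at most $\alpha$ pairs, fix an integer matrix $\pi_J$ whose kernel is the span of $\{e_j:j\in J\}$. Let $\Gamma\ge1$ bound the magnitudes of all entries of all vectors $\pi_Je_j$. Put

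$$\Lambda=\kappa\Gamma W+1,\qquad S_{s,i}=\Lambda^sV_i.$$

Since $q$ is constant, these numbers have the claimed size. Scaling a solution of $Zt=0$ by $\Lambda^s$ in copy $s$ proves property 1.

For property 2, suppose that $\sum_jt_je_j=0$ and that $J=\{j:t_j\notin S_j\}$ has at most $\alpha$ elements. For $(s,i)\notin J$, write $t_{s,i}=\Lambda^s\bar t_{s,i}$ with $\bar t_{s,i}\in V_i$. Let

$$v_s=\sum_{i:(s,i)\notin J}\bar t_{s,i}\,e_{s,i}.$$

Applying $\pi_J$ gives $\sum_s\Lambda^s\pi_Jv_s=0$. Each $\pi_Jv_s$ is integral, with entries of magnitude less than $\Lambda$. The first nonzero one would have to be divisible by $\Lambda$, so all of them vanish. Thus every $v_s$ lies in the span of $\{e_j:j\in J\}$.

Some copy $s$ contains at most $\alpha/q\le\gamma\ell/D_0$ pairs of $J$. Express $v_s$ in terms of $\{e_j:j\in J\}$, and move the terms of copy $s$ to the side of $v_s$. We obtain a real vector $t'$, with $t'_i=\bar t_{s,i}$ whenever $(s,i)\notin J$, such that $M_sZt'$ lies in the span of at most $\alpha$ vectors of other copies. By (∗), $Zt'=0$. This is impossible in the NO case. □

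**Theorem 2.** *Assume ETH. For all constants $\varepsilon>0$ and $c$, LinSoR has no $((2-\varepsilon)m+c)$-approximation running in time $f(k,m,\Delta)n^{O(1)}$. This holds with $F=X$ and with no matroid constraint, capacities or outliers. For the $\ell_p$ norm with $p$ fixed and finite, the ratio $(2-\varepsilon)m^{1/p}+c$ is excluded.*

*Proof.* Apply Lemma 5 with a large constant $L$. Put $m=L\ell+2$ and $k=\kappa+1$. Let $T$ be a positive integer that bounds $\|te_j\|_\infty$ for all $j$ and all $t\in S_j$, and let $U=2L\ell T+\kappa$. For real $t$, define $x(j,t)\in\mathbb R^m$ as follows. Its first $L\ell$ entries are $T\mathbf 1+te_j$, its next entry is $j$, and its last entry makes the sum equal to $U$.

For every $j$ and every $t\in S_j$, create a *site* of $U$ points with count vector $x(j,t)$. Add one *hub* point of any group. The hub is at distance 1 from all other points. Points of different sites are at distance 2, and points of the same site are at distance $1/(kL)$.

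Require the count vector of cluster $j\le\kappa$ to lie on the line $\{x(j,t):t\in\mathbb R\}$. This line is described by integer equations whose coefficients are bounded by a function of $\ell$. Require cluster $k$ to have count vector $\chi(X)-\sum_jx(j,0)$. If the first $\kappa$ clusters have count vectors $x(j,t_j)$, the last requirement says exactly that $\sum_jt_je_j=0$. The parameters $k,m,\Delta$ are bounded by a function of $\ell$, and $n\le f(\ell)|\Pi|^{O(1)}$.

In the YES case, let cluster $j$ be the site $(j,t_j)$, centered at one of its points. Serve all other points from the hub. The cost is at most $1+1/L$.

In the NO case, consider any feasible clustering. If cluster $j$ is a whole site, then its entry $j$ identifies that site as one created for $j$, so $t_j\in S_j$. By Lemma 5, more than $\alpha$ of the first $\kappa$ clusters are not sites. Each has $U$ points, so it contains the hub or meets two sites. At most one contains the hub, and at most one is centered there. Hence at least $\alpha-1\ge(L-2)\ell$ clusters have radius 2.

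Since $m\le(L+2)\ell$, the gap between the two cases in the $\ell_p$ norm is at least

$$2m^{1/p}\cdot\frac{L-2}{L+2}\cdot\frac{L}{L+1}.$$

As $m\ge L$, this exceeds $(2-\varepsilon)m^{1/p}+c$ for large $L$. The claimed algorithm would contradict Fact 1. □

The constraints in this proof are designed to give the sharp constant. Linear growth needs much less. We use Multidimensional Relaxed Subset Sum: given vectors in $\mathbb N^{D}$, a target $\tau\in\mathbb N^D$ and an integer $\kappa$, do at most $\kappa$ of the vectors have sum at least $\tau$? With numbers in unary, this problem is W[1]-hard for the parameter $D+\kappa$ (Ganian, Klute, and Ordyniak 2021).

**Theorem 3.** *Call one group red. Suppose the only constraint is that each of the $k$ clusters has at least $W$ red points and that no group outnumbers the red group in it. Unless FPT = W[1], there is no $f(k,m)n^{O(1)}$-time $\rho(m)$-approximation for any computable $\rho(m)=o(m)$.*

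*Proof.* Take a subset sum instance, and let $W\ge2$ bound all its numbers. We may assume that there are at least $\kappa\ge1$ vectors. Choose $q$ with $\rho(qD+1)<(q+1)/2$, and put $k=q\kappa+1$. Besides red, there is one group for each $(s,g)\in[q]\times[D]$.

For each $s\in[q]$ and each input vector $v$, create a site in copy $s$. It has $W$ red points, $v_g$ points of each group $(s,g)$, and $W$ points of every other group. The *margin* of a set for a group is its number of red points minus its number of points of that group. Add $\kappa W$ isolated red points. Then add isolated points of the other groups until $X$ has margin exactly $\kappa W-\tau_g$ for each group $(s,g)$. Distances are $1/k$ within a site and 1 otherwise, and $F=X$.

Suppose $\kappa$ vectors have sum at least $\tau$. Make their sites, in all copies, into clusters. The remaining points include at least $W$ red points and have margins $\sum v_g-\tau_g\ge0$, so they form the last cluster. The cost is at most 2.

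Suppose no such vectors exist. A cluster of radius less than 1 lies in a site and contains all its red points. If this is the site of $v$ in copy $s$, the cluster's margin for $(s,g)$ is at least $W-v_g$. The margins of all clusters are nonnegative and sum to $\kappa W-\tau_g$. So $\kappa$ such clusters in one copy would give a solution. Hence at least $k-q(\kappa-1)=q+1$ clusters have radius 1. A $\rho(m)$-approximation distinguishes the two cases. □

## Relaxed Sum of Radii

Both reductions rely on errors of a single point being forbidden. We now show that a small relative error removes the factor $m$. The algorithm never examines the constraint. It outputs a list that is likely to contain a good approximation of any fixed clustering $O$ with independent centers. We keep the notation $o_i$ and $r_i$, and the notion of a safe facility.

Let $0<\delta\le1$, and put

$$\theta=\frac{\delta}{2(k+1)(k+3)},\qquad\beta=\frac{\theta^2}{k}.$$

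We maintain a set $I\subseteq[k]$ and a known point $p_j\in O_j$ for each $j\in I$. These points are found by sampling, as in Bandyapadhyay, Lochet, and Saurabh (2023). Call the points of $\bigcup_{j\in[k]\setminus I}O_j$ *hidden*. A *cell* is a maximal set of points of one group that lie in the same balls $B(p_j,2r_j)$, $j\in I$. Feng et al. (2026) use a related device for capacities.

For $i\notin I$ and a cell $Q$, let $x_{iQ}=|O_i\cap Q|$. We guess an integer $\nu_{iQ}$ with

$$(1-2\theta)x_{iQ}\le\nu_{iQ}\le\lceil(1-\theta)x_{iQ}\rceil.$$

A geometric grid of $O(\theta^{-1}\log 2n)$ values suffices. Algorithm 2 picks a set $Y_i$ with exactly $\nu_{iQ}$ points in each cell $Q$. A point of $Q$ is *blocked* for $i$ if it lies in a set $Y_j$ of the current pass with $j<i$ and $\theta\nu_{jQ}\le\nu_{iQ}$.

**Algorithm 2: Substitution within cells**

**Require:** The metric, groups, matroid, capacities, and radii $r_i$.
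**Ensure:** Centers $c_1,\dots,c_k$.

```
 1  I ← ∅
 2  start a pass: compute the cells and guess all ν_iQ
 3  for i = 1 to k do
 4    if i ∈ I then S ← F ∩ B(p_i, r_i)
 5    else S ← {f ∈ F : B(f,r_i) has at least ν_iQ unblocked
                        points in every cell Q}
 6    guess a safe c_i ∈ S with u(c_i) ≥ u(o_i)
 7    if i ∉ I then
 8      Y_i ← ν_iQ unblocked points of B(c_i,r_i) from each Q
 9      if (guess) some Y_i ∩ Q has more than βν_iQ hidden points
10        guess such a Q and draw p uniformly from Y_i ∩ Q
11        guess j ∈ [k] \ I with p ∈ O_j
12        p_j ← p; I ← I ∪ {j}; go to line 2
```

**Lemma 6.** *With probability at least $\beta^k$, some branch of Algorithm 2 returns independent centers for which there is a clustering that is $\delta$-close to $O$ and has $C_i\subseteq B(c_i,3r_i)$.*

*Proof.* There are at most $k$ draws, and each yields a hidden point with probability at least $\beta$. Assume that all of them do.

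We first check that $o_i\in S$, so that Lemma 1 supplies line 6. This is clear for $i\in I$. For $i\notin I$, no earlier set of the pass triggered line 9. The number of blocked points in $O_i\cap Q$ is therefore at most $k\beta\nu_{iQ}/\theta\le\theta x_{iQ}$. So at least $\nu_{iQ}$ points of $O_i\cap Q$ are unblocked.

Consider the last pass. For $i\notin I$, obtain $C_i$ from $Y_i$ by deleting the hidden points and the points of later sets $Y_j$. A later set meets $Y_i\cap Q$ only if $\nu_{jQ}<\theta\nu_{iQ}$. With $\eta=(k+3)\theta=\delta/(2k+2)$, we get

$$(1-\eta)x_{iQ}\le(1-\beta-k\theta)\nu_{iQ}\le|C_i\cap Q|\le x_{iQ}.$$

These sets $C_i$ are disjoint. Their points come from the sets $O_j$ with $j\in I\cup\{0\}$.

Fix a cell $Q$ with $x>0$ hidden points. The sets $O_j$, $j\in I\cup\{0\}$, lose between $(1-\eta)x$ and $x$ points of $Q$ in total. Replace each lost point by a distinct hidden point of $Q$. Give the at most $\eta x$ remaining hidden points to the set that lost the most. That set lost at least $x/(2k+2)$ points, so its count in $Q$ grows by a factor of at most $1+\delta$. Summing over the cells shows that the clustering is $\delta$-close to $O$.

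A cluster $j\in I$ receives points only from cells that meet $O_j$. Since $O_j\subseteq B(p_j,2r_j)$, these cells lie in $B(p_j,2r_j)\subseteq B(c_j,3r_j)$. □

**Theorem 4.** *For $\varepsilon,\delta>0$, a randomized $f(k,m,\varepsilon,\delta)n^{O(1)}$-time algorithm outputs a list of clusterings with independent centers that has the following property. For every fixed clustering $O$ with independent centers, with probability at least $1/2$ some listed clustering is $\delta$-close to $O$, has $u(c_i)\ge u(o_i)$ for all its centers, and costs at most $3+\varepsilon$ times as much as $O$. This holds for every monotone symmetric norm of the radii.*

*Proof.* Run Algorithm 2 independently $\lceil\beta^{-k}\rceil$ times for every guess of the radii. For each output, guess an interval containing each count $|C_i\cap X_g|$ of the clustering in Lemma 6. The interval is $\{0\}$ or lies between consecutive powers of $1+\delta$. A flow computation with lower bounds then finds a clustering with counts in these intervals and radii at most $3r_i$. It is $3\delta$-close to $O$, and its cost is at most $3(1+\varepsilon)$ times that of $O$. Rescale $\varepsilon$ and $\delta$.

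There are at most $k+1$ passes and $m2^k$ cells. So the number of guesses with logarithmically many options depends only on $k$ and $m$, and the running time is bounded as in Theorem 1. □

Given any test that accepts the clusterings $\delta$-close to a feasible one, the cheapest listed clustering that passes is, with probability at least $1/2$, within $3+\varepsilon$ of the optimum. This is the claimed guarantee for RelSoR. For the $\ell_\infty$ norm the factor 3 is optimal, by the fpt hardness of $k$-supplier (Goyal and Jaiswal 2023).

## Conclusion

One fpt algorithm handles linear constraints on group counts together with capacities, a matroid on the centers, and outliers. Its ratio $2m+16$ is optimal up to lower-order terms under ETH. An arbitrarily small relative error in the counts lowers the ratio to $3+\varepsilon$, the value that Chen et al. (2024) obtained for the matroid constraint alone.

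Two questions remain. Our lower bounds do not exclude an exact algorithm with an absolute constant ratio and running time $f(k,m,\Delta)n^{O(m)}$. It is also open whether, for a fixed number of groups, nonlinear constraints or unbounded coefficients admit an fpt constant approximation without violation.
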